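# THE PRICE OF NON-MONOTONE TRANSFORMATIONS IN RANK-BASED ESTIMATION OF BANDABLE CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank-based estimators of a bandable correlation matrix in the nonparanormal model rely on the monotonicity of the unknown transformations. We determine the cost of giving this up in two models. Throughout, $n\le p\le\exp(n^\kappa)$ with $\kappa<1$, the correlations have decay exponent $\alpha$ and are bounded away from $\pm1$, and the latent correlation matrix is estimated up to sign changes of the variables. In the first model, each normalizing transformation has at most $M$ monotone pieces, $2\le M\le n$, and the variables are dependent only through their transformed values. The minimax rate is $n^{-(2\alpha+1)/(2\alpha+2)}+M/n$ under the normalized squared Frobenius norm and $(M/n)^{2\alpha/(2\alpha+1)}+\log p/n$ under the squared spectral norm. Under the matrix $\ell_1$ norm we give bounds that match for bounded $M$. In the second model, each observed variable is an increasing function of the absolute value of its latent variable. The model is identifiable, but the Frobenius rate is exactly $1/\log n$ for every $\alpha$, and no estimator is uniformly consistent under either operator norm. All upper bounds are attained by functions of the ranks, with no claim of computational efficiency.

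*Key words and phrases:* Banding, Gaussian copula, maximal correlation, minimax lower bound, nonparanormal model, principal minors.

## 1. Introduction

A large covariance matrix can be estimated accurately when its entries decay away from the diagonal (Bickel and Levina (2008)). For normal data, the optimal rates were found by Cai, Zhang, and Zhou (2010) under the Frobenius and spectral norms, and by Cai and Zhou (2012) under the matrix $\ell_1$ norm.

Xue and Zou (2014) carried this theory to the nonparanormal model of Liu, Lafferty, and Wasserman (2009), in which the data are normal after unknown increasing transformations. By tapering the adjusted Spearman matrix they obtained the optimal Frobenius rate $n^{-(2\alpha+1)/(2\alpha+2)}$, and the bound $(\log p/n)^{\alpha/(\alpha+1)}$ under both operator norms. Mitra and Zhang (2014) then showed that tapered rank correlations can also attain the optimal spectral rate. Increasing transformations are thus free. We ask how much further the class of transformations can be enlarged.

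Monotonicity can fail in two directions. The map from the observed variable to the latent one may have turning points, as in a U-shaped or periodic relationship.

> **The $M$-piece model:** *There are unknown functions $f_j:\mathbb R\to[-\infty,\infty]$, each monotone on the open intervals left by removing at most $M-1$ points, such that*
> $$Z=(f_1(X_1),\ldots,f_p(X_p))\sim N_p(0,\Sigma),\tag{1.1}$$
> *where $\Sigma$ has unit diagonal. Given $Z$, the $X_j$ are independent, and the law of $X_j$ depends only on $Z_j$.*

The last requirement is automatic for one-to-one $f_j$, so the nonparanormal model is included. It also preserves the meaning of $\Sigma$. The maximal correlation of $X_i$ and $X_j$ is $|\sigma_{ij}|$ (Lancaster (1957)), and they are independent exactly when $\sigma_{ij}=0$. Spearman's correlation, however, can be useless already for $M=2$. If $X_j=\pm\Phi(Z_j)$ with independent fair signs, it vanishes whatever $\Sigma$ is.

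Alternatively, the map from the latent variable to the observed one may turn, as it does when an energy or amplitude is recorded.

> **The folded model:** *There are unknown strictly increasing functions $g_j$ such that*
> $$X_j=g_j(|Z_j|),\qquad Z\sim N_p(0,\Sigma),\tag{1.2}$$
> *where $\Sigma$ has unit diagonal.*

For bandable matrices whose off-diagonal entries stay away from $\pm1$, we find the minimax rates in both models, up to sign changes of the variables, under the Frobenius and spectral norms. In model (1.1), the Frobenius rate of Xue and Zou survives if and only if $M=O(n^{1/(2\alpha+2)})$. When $p$ is polynomial in $n$, the normal-theory operator norm rates survive if and only if $M$ is bounded. In model (1.2), a single turning point at a known place reduces the Frobenius rate to $1/\log n$.

Model (1.1) is a Gaussian instance of the stochastic inversion that McNeil, Nešlehová, and Smith (2025) use to build bivariate copulas. The search for maximally correlated transformations goes back to Breiman and Friedman (1985), and Feizi et al. (2017) applied it to non-monotone bijections of Gaussian variables. Model (1.2) is the central case of the chi-square copula (Bárdossy (2006)). Its law determines the principal minors of $\Sigma$, and these determine $\Sigma$ up to signs (Engel and Schneider (1980)). The idea that long cycles make such signs hard to learn comes from the work of Urschel et al. (2017) on determinantal point processes. Abas (2026) noted a four-cycle obstruction for low-order absolute Gaussian moments. We know of no published minimax rates for bandable matrices in either model.

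Section 2 defines the estimators and Section 3 states the rates. Section 4 describes the examples behind the lower bounds, and Section 5 lists what remains open. All proofs are in the appendix.

## 2. Methodology

Let $x_1,\ldots,x_n$ be independent observations from model (1.1). Let $\mathcal S$ be the class of right-continuous functions from $\mathbb R$ to $\{\pm1\}$ with at most $2M$ jumps. Since $X_j$ has no atoms, $\operatorname{sgn}Z_j=s_j(X_j)$ almost surely for some $s_j\in\mathcal S$. If $s=(s_1,\ldots,s_p)$ were known, we could use the identity
$$\operatorname{Cov}\{s_i(X_i),s_j(X_j)\}=T(\sigma_{ij}),\qquad T(\sigma)=\frac2\pi\arcsin\sigma .$$
But $s_j$ cannot be learned when $X_j$ is only weakly related to the other variables. We therefore match the covariances of all candidates at once.

For $g,h\in\mathcal S^p$ and a law $P$, let $\Gamma_P(g,h)$ have zero diagonal and off-diagonal entries $\operatorname{Cov}_P\{g_i(X_i),h_j(X_j)\}$. An unbiased estimate has zero diagonal and
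$$\hat\Gamma(g,h)_{ij}=\frac1{2\lfloor n/2\rfloor}\sum_{l\le n/2}\{g_i(x_{2l-1,i})-g_i(x_{2l,i})\}\{h_j(x_{2l-1,j})-h_j(x_{2l,j})\}.$$
Given a seminorm $N$ and one of the parameter spaces of Section 3, choose a law $P'$ in that space which minimizes
$$\sup_{g,h\in\mathcal S^p}N\{\hat\Gamma(g,h)-\Gamma_{P'}(g,h)\}\tag{2.1}$$
to within $1/n$. The estimator $\hat\Sigma$ is its latent correlation matrix. This is a minimum distance estimator in the spirit of Yatracos (1985). Both $\mathcal S$ and the parameter space are invariant under increasing homeomorphisms of the coordinates, so the data may first be replaced by their ranks.

Write $A_{[k]}=(a_{ij}1_{\{|i-j|\le k\}})$ and $k_0=\lceil\sqrt k\rceil$. Let $\|A\|_2$ be the spectral norm and $\|A\|_1$ the largest absolute row sum. We use the following choices, in which $I$ ranges over intervals of at most $2k_0$ indices and $k$ is rounded down.

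| Loss | $N(A)$ | $k$ |
|---|---|---|
| Frobenius | $p^{-1/2}\Vert A_{[k]}\Vert_F$ | $\min\{n^{1/(2\alpha+2)},(n/M)^{1/(2\alpha+1)}\}$ |
| $\ell_2$ | $\Vert A_{[k]}-A_{[k_0]}\Vert_2+\max_I\Vert A_{I\times I}\Vert_F$ | $(n/M)^{1/(2\alpha+1)}$ |
| $\ell_1$ | $\Vert A_{[k]}\Vert_1$ | $\min\{(n/M)^{1/(2\alpha+2)},(n/\log p)^{1/(2\alpha+1)}\}$ |

For model (1.2), cut the indices into consecutive blocks of length $L=\lfloor c_0\log n\rfloor$, where $c_0$ is a small constant and the last block may be shorter. Let $r_{lj}$ be the rank of $x_{lj}$ in its column, and let $\psi(u)=\exp[-\{\Phi^{-1}((1+u)/2)\}^2/2]$. For a subset $S$ of a block, put
$$\hat q_S=\frac1n\sum_{l=1}^n\prod_{j\in S}\psi\Big(\frac{r_{lj}}n\Big),\qquad q_S(\Sigma)=\det(I+\Sigma_{S\times S})^{-1/2}.\tag{2.2}$$
On each block, take a correlation matrix that obeys the constraints of the parameter space and minimizes $\max_S|\hat q_S-q_S|$. Set all entries outside the blocks to zero.

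## 3. Theoretical Properties

Fix $\alpha,\tau>0$ and $\rho,\kappa\in(0,1)$. We consider correlation matrices with $\max_{i\ne j}|\sigma_{ij}|\le\rho$, and the spaces
$$\mathcal H_\alpha(M)=\{\text{laws from (1.1) with }|\sigma_{ij}|\le\tau|i-j|^{-\alpha-1}\text{ for }i\ne j\},$$
$$\mathcal F_\alpha(M)=\Big\{\text{laws from (1.1) with }\max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le\tau k^{-\alpha}\text{ for }k\ge1\Big\}.$$
The spaces $\mathcal H_\alpha^{\rm fold}$ and $\mathcal F_\alpha^{\rm fold}$ are defined in the same way from (1.2).

In either model, $Z_j$ can be replaced by $-Z_j$ without changing the data. With $D$ ranging over diagonal matrices of signs, we therefore define
$$R_F(\mathcal P)=\inf_{\hat\Sigma}\sup_{\mathcal P}\mathrm E\min_D\frac1p\|\hat\Sigma-D\Sigma D\|_F^2,\qquad R_a(\mathcal P)=\inf_{\hat\Sigma}\sup_{\mathcal P}\mathrm E\min_D\|\hat\Sigma-D\Sigma D\|_a^2$$
for $a=1,2$. The infima are over all estimators. Lemma A.2 shows that signs are the only ambiguity in model (1.1).

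We assume throughout that $n\le p$, $\log p\le n^\kappa$, $2\le M\le n$, and that $n$ exceeds a constant. This constant, the generic constants $c$ and $C$, and those implied by $\asymp$ depend only on $\alpha,\tau,\rho,\kappa$.

**Theorem 1.** *Under these assumptions,*
$$R_F(\mathcal H_\alpha(M))\asymp n^{-(2\alpha+1)/(2\alpha+2)}+\frac Mn,$$
*and the rank-based estimator (2.1) attains this rate.*

**Theorem 2.** *Under the same assumptions,*
$$R_2(\mathcal F_\alpha(M))\asymp\Big(\frac Mn\Big)^{2\alpha/(2\alpha+1)}+\frac{\log p}n,$$
*and the rank-based estimator (2.1) attains this rate.*

The two norms charge for the pieces differently. At bandwidth $k$, the stochastic error is $(k+M)/n$ in Theorem 1 and $(kM+\log p)/n$ in Theorem 2. In particular, the spectral bound of Xue and Zou (2014) remains attainable exactly when
$$M=O\{n^{1/(2\alpha+2)}(\log p)^{(2\alpha+1)/(2\alpha+2)}\}.$$
Entrywise accuracy does not explain Theorem 2. Summing errors of size $\{(M+\log p)/n\}^{1/2}$ along a row gives only the exponent $\alpha/(\alpha+1)$.

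**Theorem 3.** *Under the same assumptions, with $r_{n,p}=(\log p/n)^{2\alpha/(2\alpha+1)}$,*
$$c\Big\{\Big(\frac{\sqrt M}n\Big)^{\frac\alpha{\alpha+1}}+\Big(\frac Mn\Big)^{\frac{4\alpha}{4\alpha+3}}+r_{n,p}\Big\}\le R_1(\mathcal F_\alpha(M))\le C\Big\{\Big(\frac Mn\Big)^{\frac\alpha{\alpha+1}}+r_{n,p}\Big\}.$$
*The upper bound holds for the estimator (2.1).*

For bounded $M$, both sides are of the order found by Cai and Zhou (2012) for normal data. For growing $M$ they need not match. Under all three norms, uniform consistency is possible if and only if $M=o(n)$. The lower bounds use only matrices with nonnegative entries, so they also apply to the maximal correlation matrix $(|\sigma_{ij}|)$.

The folded model behaves very differently.

**Theorem 4.** *Under the same assumptions on $n$, $p$ and $\Sigma$,*
$$R_F(\mathcal H_\alpha^{\rm fold})\asymp\frac1{\log n},\qquad R_1(\mathcal F_\alpha^{\rm fold})\asymp R_2(\mathcal F_\alpha^{\rm fold})\asymp1 .$$
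*The Frobenius rate is attained by the estimator based on (2.2). The lower bounds hold even if the $g_j$ are known and $\sigma_{ij}=0$ for $|i-j|>2$.*

Here the difficulty lies in the products of signs around cycles. These are identifiable, but the sample size needed to see them can be exponential in the length of the cycle.

## 4. Least Favorable Examples

### 4.1. Randomly shifted pieces

Let $m=\lfloor M/2\rfloor$. Given shifts $\theta_{jt}\in[0,1)$ and $Z\sim N(0,\Sigma)$, draw independent labels $t_j$ uniformly from $\{0,\ldots,m-1\}$ and set
$$X_j=t_j+\big((\Phi(Z_j)+\theta_{jt_j})\bmod1\big).\tag{4.1}$$
Then (1.1) holds with $f_j^\theta(t+u)=\Phi^{-1}((u-\theta_{jt})\bmod1)$ for $0\le u<1$, a function with at most $2m$ monotone pieces. When $\Sigma=I$, the law of $X$ is the uniform law $P_0$ on a cube, whatever $\theta$ is.

Take disjoint groups of $k_1$ and $k_2$ variables, and let $e_1,e_2$ be their indicator vectors scaled to unit length. Let $P_\theta$ be the law (4.1) with
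$$\Sigma=I+\delta(e_1e_2^T+e_2e_1^T),\qquad0<\delta\le1/2.$$

**Proposition 1.** *There is an absolute constant $c>0$ such that $\mathrm E_\theta P_\theta^n$ and $P_0^n$ are within total variation distance $1/2$ in each of the following cases.*

(i) *The shifts are independent and uniform, and $n\delta^2\le cM\sqrt{k_1k_2}$.*

(ii) *$k_1=k_2=1$, the shifts of the first variable are zero, those of the second are independent and uniform, and $n\delta^2\le c\sqrt M$.*

### 4.2. A cycle with a hidden sign

Arrange $L\ge3$ indices in the cycle $1,3,5,\ldots,6,4,2,1$, so that neighbors differ by at most two. For edge signs $w\in\{\pm1\}^L$, let $K_w$ be the signed adjacency matrix and let $\pi(w)$ be the product of the signs. Conjugation by sign matrices preserves $\pi(w)$ and acts transitively on the $w$ with a given product. Hence, for $Z\sim N(0,I+bK_w)$, the law of $(|Z_1|,\ldots,|Z_L|)$ depends only on $\pi(w)$. Call it $P_+$ or $P_-$.

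**Proposition 2.** *If $0<b\le1/10$, the total variation distance between $P_+$ and $P_-$ is at most $2e^{-L}$.*

## 5. Discussion

Ranks remain sufficient for the optimal Frobenius and spectral rates well beyond the monotone model. When the latent variable is a function of the observed one, each rate deteriorates polynomially in the number of pieces. When one fold hides the latent sign, no amount of bandability restores a polynomial rate.

Several questions remain. We have not determined the $\ell_1$ rate for general growing $M$. The estimator (2.1) depends on the loss and the parameter space, and we have no efficient algorithm for it. Finally, the upper bounds in Theorems 1–3 use $\rho<1$, which Xue and Zou (2014) did not need. This condition is automatic in $\mathcal H_\alpha(M)$ when $\tau<1$.

## Appendix: Technical proofs

We use the inequalities of Hoeffding, Bernstein, Efron–Stein and McDiarmid as in Boucheron, Lugosi, and Massart (2013), and the lemmas of Le Cam, Assouad and Fano as in Tsybakov (2009). Let $H_r$ be the orthonormal Hermite polynomials, $|\cdot|$ the Euclidean norm, and $\|\cdot\|_{L^q}$ the norm of a random variable. After a change of $\tau$ we have $\mathcal H_\alpha(M)\subset\mathcal F_\alpha(M)$, and on the latter space $\|\Sigma\|_2\le\|\Sigma\|_1\le K:=3+\tau$.

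The first two lemmas show that the matrices $\Gamma_P(g,h)$ determine $\Sigma$ stably.

**Lemma A.1.** *Let $u:\mathbb R\to[-1,1]$ have Hermite coefficients $u_r$. For some $c=c(\rho)>0$ and all $0\le\sigma\le\rho$,*
$$\sum_{r\ge1}u_r^2\sigma^r\le T(\sigma),\qquad\sum_{r\ge2}u_r^2\sigma^r\le(1-c)T(\sigma).$$

**Proof.** Fix $\sigma>0$. The first sum is $\operatorname{Cov}\{u(Z_1),u(Z_2)\}$ for standard normals with correlation $\sigma$. It is weakly continuous on the weakly compact set $\{|u|\le1\}$ and strictly convex in nonconstant directions. Thus it has maximizers, and they take the values $\pm1$.

Among sets $A$ of given Gaussian measure in $(0,1)$, $\Pr(Z_1\in A,Z_2\in A)$ is maximized by half-lines (Borell (1985)) and, up to null sets, only by them (Mossel and Neeman (2015)). A half-line with endpoint $x$ gives the covariance $(2/\pi)\int_0^\sigma(1-t^2)^{-1/2}e^{-x^2/(1+t)}dt$. So the maximum is $T(\sigma)$, and it is attained only at $u=\pm\operatorname{sgn}$, where $u_1\neq0$.

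The second sum is therefore strictly less than $T(\sigma)$. Joint continuity and compactness give a uniform gap for $1/2\le\sigma\le\rho$. For $\sigma\le1/2$, the sum is at most $\sigma^2\le(\pi/4)T(\sigma)$. ∎

**Lemma A.2.** *Let $P,P'\in\mathcal F_\alpha(M)$ have matrices $\Sigma,\Sigma'$ and sign functions $s,s'$. Change the signs of the latent variables of $P'$ so that $\mathrm E_P\{Z_js_j'(X_j)\}\ge0$ for all $j$. Put $\Delta=\Gamma_P-\Gamma_{P'}$. Then*
$$|\sigma_{ij}-\sigma_{ij}'|\le C\{|\Delta(s,s)_{ij}|+|\Delta(s',s')_{ij}|\},\tag{A.1}$$
$$\|(\Sigma-\Sigma')_{[k]}-(\Sigma-\Sigma')_{[k_0]}\|_2\le C\sup_{g,h}\|\Delta(g,h)_{[k]}-\Delta(g,h)_{[k_0]}\|_2+Ck^{-\alpha}.\tag{A.2}$$

**Proof.** Fix $i\ne j$. Let $u_r,v_r$ be the Hermite coefficients of $\mathrm E_P(g_i\mid Z_i)$ and $\mathrm E_P(h_j\mid Z_j)$. Conditional independence and Mehler's formula give
$$\Gamma_P(g,h)_{ij}=\sum_{r\ge1}u_rv_r\sigma_{ij}^r.\tag{A.3}$$
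By Cauchy–Schwarz and Lemma A.1, this is at most $T(|\sigma_{ij}|)$ in absolute value, with equality at $g=h=s$. The same is true for $P'$. If $\epsilon$ is the sum in braces in (A.1), it follows that $|T(|\sigma_{ij}|)-T(|\sigma_{ij}'|)|\le\epsilon$. This proves (A.1) when $\sigma_{ij}\sigma_{ij}'\ge0$.

Otherwise take $g=h=s'$ in (A.3). Then $u_1v_1\ge0$, so the term $r=1$ does not have the sign of $\sigma_{ij}'$. The second part of Lemma A.1 yields
$$T(|\sigma_{ij}|)-\epsilon\le T(|\sigma_{ij}'|)\le(1-c)T(|\sigma_{ij}|)+\epsilon .$$
Both correlations are then at most $C\epsilon$ in absolute value, and (A.1) follows.

For (A.2), put $A=\Sigma_{[k]}-\Sigma_{[k_0]}$ and define $A'$ likewise. Let $U,V$ be diagonal, with
$$U_{jj}=\sqrt{\pi/2}\,\mathrm E_P(Z_js_j')\in[0,1],\qquad V_{jj}=\sqrt{\pi/2}\,\mathrm E_{P'}(Z_j's_j)\in[-1,1].$$
The terms $r\ge2$ in (A.3) total at most $\sigma_{ij}^2$ in absolute value. Over $|i-j|>k_0$, the row and column sums of $\sigma_{ij}^2$ are at most $(\tau k_0^{-\alpha})^2\le\tau^2k^{-\alpha}$. Taking $(g,h)=(s,s)$, $(s,s')$ and $(s',s')$, we find that
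$$A-VA'V,\qquad AU-VA',\qquad UAU-A'$$
all have spectral norm at most some $\eta$ of the form of the right side of (A.2).

Now $A(I-UV)=(A-VA'V)-(AU-VA')V$ has norm at most $2\eta$. Since $0\le1-U_{jj}\le1-U_{jj}V_{jj}$, so does $A(I-U)$. Hence $A-UAU=A(I-U)+(I-U)AU$ has norm at most $4\eta$, and $\|A-A'\|_2\le5\eta$. ∎

We turn to the stochastic error. Let $X$ have a law in $\mathcal F_\alpha(M)$, let $X^*$ be an independent copy, and put $\xi_j=(X_j,X_j^*)$. Theorem 1 of Chen, Dafnis, and Paouris (2015) states that
$$\mathrm E\prod_j\varphi_j\le\prod_j(\mathrm E\varphi_j^K)^{1/K}\tag{A.4}$$
whenever $\varphi_j$ is a nonnegative function of the $j$th of several standard normal vectors that are jointly normal with covariance at most $KI$. By conditioning on the latent variables and using Jensen's inequality, (A.4) holds for functions $\varphi_j(\xi_j)$.

Apply it to exponentials of centered functions $u_j(\xi_j)$ bounded by 4. Hoeffding's lemma and a second-order expansion give, for $q\ge2$,
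$$\Big\|\sum_jb_ju_j\Big\|_{L^q}\le C\sqrt q\,|b|,\qquad\mathrm E\Big(\sum_jb_ju_j\Big)^2\le K\sum_jb_j^2\,\mathrm Eu_j^2.\tag{A.5}$$

**Lemma A.3.** *Let $u_j(\xi_j)$ and $v_j(\xi_j)$ be centered and bounded by 4, with $\mathrm Eu_j^2\le\delta\le16$. Let $B$ have zero diagonal and $\|B\|_F\le1$. Then $W=u^TBv-\mathrm E\,u^TBv$ satisfies $\|W\|_{L^q}\le Cq$ for $q\ge2$, and $\mathrm EW^2\le C\sqrt\delta$.*

**Proof.** Split the indices into residue classes modulo a large constant $L_0$. In a union of two classes, each index has at most one other index at distance less than $L_0/2$. By Gershgorin's theorem, the corresponding submatrix of $\Sigma$ is at least $\lambda I$, where $\lambda=(1-\rho)/2$. Splitting $B$ into $L_0^2$ parts, we may thus assume $\Sigma\ge\lambda I$.

As in Barber and Kolar (2018), write the latent vector as $Y+\sqrt\lambda\,G$, with $Y$ normal and $G$ an independent standard normal vector. Given $Y$, the $\xi_j$ are independent. Let $\mu_j=\mathrm E(u_j\mid Y)$ and $\nu_j=\mathrm E(v_j\mid Y)$, which depend only on $Y_j\in\mathbb R^2$. Gaussian integration by parts gives $|\nabla\mu_j|^2\le\lambda^{-1}\mathrm E(u_j^2\mid Y)$, and likewise for $\nu_j$. We have
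$$W=(u-\mu)^TB(v-\nu)+(u-\mu)^TB\nu+\mu^TB(v-\nu)+(\mu^TB\nu-\mathrm E\,\mu^TB\nu).$$
By (A.5) and the inequalities of Jensen, Minkowski and Cauchy–Schwarz, $|B\nu|$ and $|B^T\mu|$ have $L^q$ norms at most $C\sqrt q$, and
$$\Lambda:=\sum_i\mathrm E(u_i^2\mid Y)(B\nu)_i^2+|B^T\mu|^2\quad\text{satisfies}\quad\mathrm E\Lambda\le C\sqrt\delta .$$

For the first term, condition on $Y$. Its $L^q$ norm is at most a constant times the norm obtained when $v-\nu$ is replaced by an independent copy (de la Peña and Giné (1999), Theorem 3.1.1). Two applications of Hoeffding's inequality bound this by $Cq$. Expanding the square bounds the second moment by $C\sum B_{ij}^2\mathrm Eu_i^2\le C\delta$.

Given $Y$, the second and third terms are sums of independent centered variables. Their conditional $L^q$ norms are at most $C\sqrt q(|B\nu|+|B^T\mu|)$, and their conditional variances are at most $C\Lambda$.

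The fourth term is a function $F(Y)$ with $|\nabla F|^2\le C\Lambda$. Both bounds follow from the Gaussian inequality $\|F-\mathrm EF\|_{L^q}\le C\sqrt{Kq}\,\||\nabla F|\|_{L^q}$ (Pisier (1986)). ∎

The two conclusions imply $\mathrm E|W|^q\le\|W\|_{L^2}\|W\|_{L^{2q-2}}^{q-1}\le\delta^{1/4}C^qq!$ for integers $q\ge2$. Let $\bar W$ denote an average of $\lfloor n/2\rfloor$ independent copies. For any family of at most $e^t$ variables that satisfy these conclusions, $t\ge1$, Bernstein's inequality and a union bound give
$$\big\|\max|\bar W|\big\|_{L^2}\le C\big(\delta^{1/8}\sqrt{t/n}+t/n\big).\tag{A.6}$$

**Lemma A.4.** *Let $\mathcal B$ be a finite set of matrices as in Lemma A.3, each supported on a principal submatrix of order at most $d\le3n/M$. With $\omega=(dM+\log|\mathcal B|)/n$,*
$$\Big\|\max_{B\in\mathcal B}\sup_{g,h}|\langle B,\hat\Gamma(g,h)-\Gamma_P(g,h)\rangle|\Big\|_{L^2}\le C\{\sqrt\omega+\omega\log^2(2n/M)\}.$$

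**Proof.** Write $\tilde g_j=g_j(X_j)-g_j(X_j^*)$. We must bound the centered empirical means of $Q(g,h)=\tilde g^TB\tilde h$.

Let $J=\lceil2\log_2(2n/M)\rceil$. For $1\le t\le J$, cut the line into $2^tM$ intervals of equal probability under the law of $X_j$. On each interval, let $g_j^t$ equal the value of $g_j$ at a fixed point of that interval. Since $g_j^t$ has at most $2M$ jumps, there are at most $e^{CMt}$ possibilities for it. It differs from $g_j$ on at most $2M$ intervals, of total probability at most $2^{1-t}$.

With $g^0=h^0=0$,
$$Q(g^J,h^J)=\sum_{t=1}^J\{Q(g^t-g^{t-1},h^t)+Q(g^{t-1},h^t-h^{t-1})\}.$$
At level $t$ there are at most $e^{Cn\omega t}$ such forms, and Lemma A.3 applies to them with $\delta\le C2^{-t}$. By (A.6), their total contribution is at most $C\sum_{t\le J}(2^{-t/8}\sqrt{\omega t}+\omega t)\le C(\sqrt\omega+J^2\omega)$.

It remains to treat $Q(g,h)-Q(g^J,h^J)$. Let $\zeta$ count the indices $j$ in the support of $B$ for which $X_j$ or $X_j^*$ falls in a level-$J$ interval where $g_j$ or $h_j$ is not constant. On that support, $|\tilde g-\tilde g^J|$ and $|\tilde h-\tilde h^J|$ are at most $4\sqrt\zeta$. Hence
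$$|Q(g,h)-Q(g^J,h^J)|\le C\big(\zeta+|B\tilde h^J|^2+|B^T\tilde g^J|^2\big)1_{\{\zeta>0\}}=:W_0 .$$
There are at most $e^{Cn\omega J}$ such envelopes. We have $\mathrm E\zeta\le8d2^{-J}\le CM/n$, and (A.4) gives $\mathrm Ee^\zeta\le C$. With (A.5), it follows that $\|W_0\|_{L^q}\le Cq$, and then that $\mathrm EW_0$ and $\mathrm EW_0^2$ are at most $C\sqrt{M/n}$. By (A.6), the remainder contributes at most
$$C\{\sqrt{M/n}+(M/n)^{1/8}\sqrt{\omega J}+\omega J\}\le C(\sqrt\omega+\omega J).\qquad∎$$

**Proof of Proposition 1.** The density of $N(0,\Sigma)$ relative to $N(0,I)$ is $\sum_{r\ge0}\delta^rH_r(e_1^Tz)H_r(e_2^Tz)$. For two sets of shifts $\theta,\theta'$, put $S_a=e_a^Tf^\theta(X)$ and $S_a'=e_a^Tf^{\theta'}(X)$. Under $P_0$ these are standard normal, and the two groups are independent. With $\varphi(x)=(\delta^{r/2}H_r(x))_{r\ge1}\in\ell^2$, we obtain
$$\int\frac{dP_\theta\,dP_{\theta'}}{dP_0}=1+\langle G_1,G_2\rangle,\qquad G_a=\mathrm E_0\{\varphi(S_a)\otimes\varphi(S_a')\}.$$
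Norms and inner products here are Hilbert–Schmidt. It suffices to show $\mathrm E\exp(n\langle G_1,G_2\rangle)\le2$ for independent $\theta,\theta'$, since the chi-square divergence is then at most one.

(i) The tensor $G_a$ is a function of the $k_am$ independent uniform differences $\theta_{jt}-\theta_{jt}'\bmod1$. Averaging over them makes $S_a$ and $S_a'$ independent, so $\mathrm EG_a=0$.

Fix $j$ in group $a$. Write $\varphi(S_a)=F+R$, where $F$ is the conditional mean given all coordinates except $X_j$, and write $\varphi(S_a')=F'+R'$ likewise. Then $G_a=\mathrm E_0(F\otimes F')+\mathrm E_0(R\otimes R')$, and the first term does not involve the shifts of variable $j$. Given its label, $f_j^\theta(X_j)$ is still standard normal, so
$$\mathrm E_0(|R|^2\mid t_j)=\sum_{r\ge1}\delta^r\{1-(1-1/k_a)^r\}\le4\delta/k_a .$$
The $(j,t)$ difference affects the second term only on $\{t_j=t\}$. Changing it therefore moves $G_a$ by at most $8\delta/(k_am)$.

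Put $Y_a=\sqrt{k_am}\,\|G_a\|/\delta$. The Efron–Stein inequality gives $\mathrm EY_a^2\le32$, and McDiarmid's inequality then gives $\mathrm E\exp(c_1Y_a^2)\le2$ for an absolute $c_1>0$. If $n\delta^2\le c_1m\sqrt{k_1k_2}$, then $n\langle G_1,G_2\rangle\le c_1(Y_1^2+Y_2^2)/2$. Cauchy–Schwarz completes the argument.

(ii) Now $\langle G_1,G_2\rangle=\sum_{r\ge1}\delta^{2r}\mathrm E_0\{H_r(S_2)H_r(S_2')\}$. Conditioning on the label shows that this is an average of $m$ independent centered variables bounded by $2\delta^2$. Hoeffding's lemma gives the bound $\exp(2n^2\delta^4/m)\le2$. ∎

**Proof of Theorems 1–3.** *Upper bounds.* Let $P'$ be the fitted law, with signs chosen as in Lemma A.2. By (2.1),
$$\eta:=\sup_{g,h}N\{\Delta(g,h)\}\le2\sup_{g,h}N\{\hat\Gamma(g,h)-\Gamma_P(g,h)\}+1/n.$$
A matrix of bandwidth $k$ is the sum of two block diagonal matrices with $O(p/k)$ blocks. Each block is obtained from a principal submatrix on at most $2k$ consecutive indices by setting a fixed set of entries to zero. In every use of Lemma A.4 below, the choice of $k$ and the bound $\log p\le n^\kappa$ give $\omega\le C(M/n)^c$. The lemma therefore yields $C\sqrt\omega$.

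For the Frobenius norm, apply Lemma A.4 to each block, with $\mathcal B$ a $1/2$-net of the unit Frobenius ball. Then $\omega\le C(k^2+kM)/n$, and summing over the blocks gives $\mathrm E\eta^2\le C(k+M)/n$. By (A.1), $p^{-1}\|\Sigma-\Sigma'\|_F^2\le C\eta^2+Ck^{-2\alpha-1}$.

For the spectral norm, let $\mathcal B$ contain, for each block, the matrices $xy^T$ with the same entries set to zero, where $x,y$ run over a $1/4$-net of the unit sphere. Add $1/2$-nets of the unit Frobenius balls on the intervals $I$. Since $k_0^2\le4k$, we have $\log|\mathcal B|\le C(k+\log p)$, so $\mathrm E\eta^2\le C(kM+\log p)/n$. By (A.1),
$$\|(\Sigma-\Sigma')_{[k_0]}\|_2\le2\max_I\|(\Sigma-\Sigma')_{I\times I}\|_F\le C\eta .$$
Together with (A.2) and the decay condition, this gives $\|\Sigma-\Sigma'\|_2\le C\eta+Ck^{-\alpha}$.

For the $\ell_1$ norm, let $\mathcal B$ consist of the matrices whose only nonzero entries are $\pm(2k)^{-1/2}$ on the off-diagonal part of one row of the band. Then $\mathrm E\eta^2\le Ck(kM+\log p)/n$, and (A.1) gives $\|\Sigma-\Sigma'\|_1\le C\eta+Ck^{-\alpha}$.

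The values of $k$ in Section 2 give the three stated bounds.

*Lower bounds.* A correlation matrix of bandwidth $2k$ with off-diagonal entries in $[0,ck^{-\alpha-1}]$ obeys the constraints of both spaces when $c$ is small. All matrices below have this form. Unused coordinates are independent standard normals. We also use $|\hat\sigma_{ij}\pm\sigma_{ij}|\ge\big||\hat\sigma_{ij}|-\sigma_{ij}\big|$, which removes $D$ from entrywise arguments.

For Theorem 1, first take normal data with $\sigma_{ij}\in\{0,cn^{-1/2}\}$ for $0<|i-j|\le n^{1/(2\alpha+2)}$, as in Cai, Zhang, and Zhou (2010). Changing one correlation gives a Kullback–Leibler divergence of at most $Cc^2$ for the whole sample. Assouad's lemma yields $n^{-(2\alpha+1)/(2\alpha+2)}$.

Next split the variables into consecutive pairs. Give each pair, independently and with equal probabilities, correlation $0$ or $c\sqrt{M/n}$, and use independent uniform shifts. By Proposition 1(i), each pair has Bayes risk at least a constant times $M/n$. Summing over the pairs yields the second term.

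For Theorem 2, apply Proposition 1(i) with $k_1=k_2=k=\lfloor(n/M)^{1/(2\alpha+1)}\rfloor$ and $\delta=ck^{-\alpha}$. Since $\|D\Sigma D-I\|_2=\delta$ for every $D$, Le Cam's lemma yields $(M/n)^{2\alpha/(2\alpha+1)}$. With $k_1=1$, $k_2=k=\lfloor(n/M)^{2/(4\alpha+3)}\rfloor$ and $\delta=ck^{-\alpha-1/2}$, the $\ell_1$ separation is $ck^{-\alpha}$. This gives the second term in Theorem 3.

For the terms involving $p$, use normal data in which one variable has correlation $\epsilon$ with each of the next $k$, where $k\epsilon^2=c\log p/n$. Place this pattern in one of $\lfloor p/(k+1)\rfloor$ disjoint positions. The divergence of the sample from the independent law is at most $nk\epsilon^2$, and any two alternatives are separated by $\epsilon$ in $\ell_2$ and by $k\epsilon$ in $\ell_1$. Fano's lemma gives $\log p/n$ with $k=1$, and $r_{n,p}$ with $k=\lfloor(n/\log p)^{1/(2\alpha+1)}\rfloor$. Here $p\ge n$ ensures that the logarithm of the number of positions is of order $\log p$.

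Finally, let $k=\lfloor(n/\sqrt M)^{1/(2\alpha+2)}\rfloor$ and $\epsilon^2=c\sqrt M/n$. For independent fair bits $\beta_j$ and independent standard normals $Z_1,Y_j$, set
$$Z_j=\beta_j\epsilon Z_1+(1-\beta_j\epsilon^2)^{1/2}Y_j,\qquad2\le j\le k+1.$$
Use (4.1) with zero shifts for the first variable and uniform shifts for the others. Given the first data column, the other columns, together with their bits and shifts, are independent. Testing $\beta_j$ is thus the problem in Proposition 1(ii). The expected $\ell_1$ error in the first row is at least $ck\epsilon$, and its square gives the first term in Theorem 3. ∎

**Proof of Proposition 2.** Let $\Lambda_w$ be the density of $N(0,I+bK_w)$ relative to $\gamma=N(0,I)$. The relative densities of $P_\pm$ are the averages of $\Lambda_w$ over $\pi(w)=\pm1$. Their difference is $2\mathrm E_w\{\pi(w)\Lambda_w\}$, with $w$ uniform. A Gaussian integral shows that its squared $L^2(\gamma)$ norm is
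$$4\,\mathrm E_{w,w'}\{\pi(w)\pi(w')\det(I-b^2K_wK_{w'})^{-1/2}\}.$$
Since $\|K_w\|_2\le2$, the function $z\mapsto\det(I-zK_wK_{w'})^{-1/2}$ is analytic and bounded by $2^{L/2}$ on $|z|\le1/8$. Its $r$th Taylor coefficient is a polynomial of degree $r$ in $w$, and so is orthogonal to $\pi(w)$ when $r<L$. By Cauchy's estimate, the display is at most $4\cdot2^{L/2}\sum_{r\ge L}(8b^2)^r\le8e^{-2L}$. The total variation distance is at most half the square root of this. ∎

The upper bound in Theorem 4 rests on a quantitative form of the fact that principal minors determine a symmetric matrix up to signs.

**Lemma A.5.** *For each $C_0$ there are $C_1,C_2$ with the following property. Let $A,A'$ be symmetric $L\times L$ matrices with zero diagonal, entries in $[-1,1]$, and $\ell_1$ norms at most $C_0$. If corresponding principal minors differ by at most $e^{-C_1L}$, then $\min_D\|A-DA'D\|_F^2\le C_2$.*

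**Proof.** In this proof $C$ depends only on $C_0$, and $C_1$ is chosen last.

*Step 1: a sign for each pair.* Let $\|F\|$ be the sum of the absolute coefficients of a polynomial $F$ in $y_1,\ldots,y_L$. The Mahler measure is multiplicative and at most $\|F\|$, and for multi-affine $F$ it is at least $2^{-L}\|F\|$ (Mahler (1962)). Thus, for multi-affine $F$ and $G$,
$$\|F\|\,\|G\|\le4^L\|FG\|.\tag{A.7}$$

Let $\Psi$ be the determinant and $(Q_{uv})$ the adjugate of $\operatorname{diag}(y)+A$, and define $\Psi',Q'$ from $A'$. These polynomials are multi-affine with norms at most $C^L$, and $\|\Psi-\Psi'\|\le2^Le^{-C_1L}$. Differentiating the inverse matrix gives the classical identity
$$Q_{uw}Q_{wv}=Q_{uv}\,\partial_w\Psi-\Psi\,\partial_wQ_{uv}.\tag{A.8}$$
Since $Q_{uu}=\partial_u\Psi$, the case $u=v$ expresses $Q_{uw}^2$ through $\Psi$ alone, as used by Al Ahmadieh and Vinzant (2024). Hence $\|Q_{uw}^2-Q_{uw}'^2\|\le C^Le^{-C_1L}$. By (A.7) there are signs $\varepsilon_{uw}=\varepsilon_{wu}$, with $\varepsilon_{uu}=1$, such that
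$$\|Q_{uw}-\varepsilon_{uw}Q_{uw}'\|\le C^Le^{-C_1L/2}.$$
For $u\neq w$, the coefficient of $\prod_{j\ne u,w}y_j$ in $Q_{uw}$ is $-a_{uw}$. For large $C_1$, therefore,
$$|a_{uw}-\varepsilon_{uw}a_{uw}'|\le1/L.\tag{A.9}$$

The product $Q_{uw}Q_{wv}$ is within $C^Le^{-C_1L/2}$ of $\varepsilon_{uw}\varepsilon_{wv}Q_{uw}'Q_{wv}'$. By (A.8), it is also that close to $\varepsilon_{uv}Q_{uw}'Q_{wv}'$. Using (A.7) again,
$$\varepsilon_{uv}\ne\varepsilon_{uw}\varepsilon_{wv}\quad\Longrightarrow\quad\|Q_{uw}\|\,\|Q_{wv}\|\le C^Le^{-C_1L/2}.\tag{A.10}$$

*Step 2: consistency in a ball.* Regard each pair $e$ with $a_e\neq0$ as an edge of length $\ell_e=\log(25/|a_e|)$, and let $d$ be the path distance. We claim that $\|Q_{uw}\|\ge e^{-d(u,w)}$ for $u\ne w$.

Take a shortest path $u=v_0,\ldots,v_m=w$, and put $b_i=|a_{v_{i-1}v_i}|$. The coefficient in $Q_{uw}$ of the product of the $y_j$ off the path is $\pm\det(a_{v_{i-1}v_j})_{i,j=1}^m$. As the path is shortest, $|a_{v_{i-1}v_j}|\le25^{-(j-i)}b_i\cdots b_j$ for $j>i$.

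Multiply entry $(i,j)$ by $z_i/(b_iz_j)$, where $z_i=5^{-i}b_1\cdots b_i$. The diagonal entries become $\pm1$, and all others are at most $5^{-|i-j|}$ in absolute value. The off-diagonal row sums are at most $1/2$, so every eigenvalue has modulus at least $1/2$. The original determinant thus has modulus at least $2^{-m}b_1\cdots b_m$, which proves the claim.

For large $C_1$, (A.10) now shows that
$$\varepsilon_{uv}=\varepsilon_{uw}\varepsilon_{wv}\quad\text{whenever }d(u,w)\le L\text{ and }d(v,w)\le L.\tag{A.11}$$

*Step 3: a partition into balls.* We partition the indices so that each part lies in a $d$-ball of radius $L$, and $\sum a_e^2\le C$ over the edges between parts. We use balls of random radius, as in Calinescu, Karloff, and Rabani (2005), on a sequence of scales.

Call $e$ *$t$-strong* if $|a_e|>2^{-10t}$. Let $d_t$ be the path distance when $t$-strong edges are given length zero, so that $d_t\le d_0=d$. Put $r_t=4^{-t}L$. For decreasing $t$, we build nested partitions whose parts lie in $d_t$-balls of radius $r_t$. For large $t$ every edge is strong, and we start with the connected components.

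Consider a part at level $t+1$, and a tree of $d_{t+1}$-shortest paths from the center of its ball to its members. The $(t+1)$-strong edges of the tree have total original length at most $C(t+1)L$. Walk around the tree, record the accumulated length of these edges at the first visit to each member, and group the records into intervals of length $r_{t+1}$. This gives $N_t\le C(t+1)4^t$ groups.

The tree path between two members of a group has length at most $r_{t+1}$ on the $(t+1)$-strong edges, and at most $2r_{t+1}$ on the others. Each group thus has $d$-diameter at most $3r_{t+1}$.

Choose one representative from each group, and draw $R$ uniformly from $[3r_{t+1},4r_{t+1}]$. Assign each member of the part to the first representative within $d_t$-distance $R$. This defines the partition at level $t$. An edge can be cut only if $R$ lies between the distances from its two ends to some representative. So a $t$-strong edge is not cut at this step, and any other edge is cut with probability at most $N_t\ell_e/r_{t+1}$.

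For edges that are not $t$-strong, $a_e^2\ell_e\le C|a_e|^{3/2}\le C2^{-5t}|a_e|$. Also $\sum_e|a_e|\le C_0L$. The expected sum of $a_e^2$ over all cut edges is therefore at most $C\sum_{t\ge0}(t+1)16^t2^{-5t}\le C$, and the required partition exists.

Finally, set $D_{uu}=\varepsilon_{uw}$, where $w$ is the center of the ball of the part containing $u$. By (A.9) and (A.11), the entries of $A-DA'D$ are at most $1/L$ in absolute value within parts, and at most $2|a_{uv}|+1/L$ between parts. Summing squares proves the lemma. ∎

**Proof of Theorem 4.** For the lower bounds, take $L=\lceil\log n\rceil+2$ in Section 4.2, and a constant $b\le1/10$ small enough for the constraints to hold. By Proposition 2, $P_+^n$ and $P_-^n$ are within total variation distance $2ne^{-L}<1/2$. After any sign change, the two correlation matrices differ by $2b$ in some entry. Le Cam's lemma gives $R_1,R_2\ge c$, while the estimator $I$ gives $R_1,R_2\le C$. Now use $\lfloor p/L\rfloor$ independent cycles with independent fair sign products. Each contributes at least $cb^2$ to the Bayes risk in squared Frobenius norm, so $R_F\ge c/L$.

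For the upper bound, let $L=\lfloor c_0\log n\rfloor$. The entries outside the blocks contribute at most $CL^{-1}\sum_{r\ge1}r\cdot r^{-2\alpha-2}\le C/L$ to the normalized loss.

Fix a block. With $U_j=2\Phi(|Z_j|)-1$, we have $\psi(U_j)=e^{-Z_j^2/2}$, and hence $\mathrm E\prod_{j\in S}\psi(U_j)=q_S(\Sigma)$. The function $\psi$ takes values in $[0,1]$. Its derivative $-\sqrt{\pi/2}\,\Phi^{-1}((1+u)/2)$ is square integrable, so $\psi$ is Hölder continuous of order $1/2$. Since $\mathrm E|r_{lj}/n-U_{lj}|\le Cn^{-1/2}$, we get $\mathrm E|\hat q_S-q_S(\Sigma)|\le CLn^{-1/4}$.

Let $I+A$ be the true block and $I+A'$ the fitted one. There are at most $2^L$ sets $S$, the $q_S$ of both matrices lie in $[C^{-L},1]$, and
$$\det A_{S\times S}=\sum_{S'\subset S}(-2)^{|S\setminus S'|}\,q_{S'}(\Sigma)^{-2},$$
with the analogous formula for $A'$. The largest difference between corresponding principal minors of $A$ and $A'$ thus has expectation at most $C^Ln^{-1/4}$. For small $c_0$, Markov's inequality shows that it exceeds $e^{-C_1L}$ with probability at most $n^{-1/8}$.

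Outside that event, Lemma A.5 bounds the squared error of the block, minimized over signs, by $C_2$. A shorter last block is padded with zeros. On that event the squared error is at most $CL$. Each block therefore has expected error at most $C$. Signs can be chosen separately in the $\lceil p/L\rceil$ blocks, so $R_F\le C/L$. ∎

## References

Abas, O. (2026). Random width and brightness: polyhedral density theory, reconstruction, and Gaussian identifiability. arXiv:2609.26202.

Al Ahmadieh, A. and Vinzant, C. (2024). Characterizing principal minors of symmetric matrices via determinantal multiaffine polynomials. *J. Algebra* **638**, 255-278.

Barber, R. F. and Kolar, M. (2018). ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* **46**, 3422-3450.

Bárdossy, A. (2006). Copula-based geostatistical models for groundwater quality parameters. *Water Resour. Res.* **42**, W11416.

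Bickel, P. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**, 199-227.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* **70**, 1-13.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

Breiman, L. and Friedman, J. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80**, 580-598.

Cai, T., Zhang, C. and Zhou, H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**, 2118-2144.

Cai, T. and Zhou, H. (2012). Minimax estimation of large covariance matrices under $\ell_1$-norm (with discussion). *Statist. Sinica* **22**, 1319-1378.

Calinescu, G., Karloff, H. and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* **34**, 358-372.

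Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**, 643-689.

de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

Engel, G. and Schneider, H. (1980). Matrices diagonally similar to a symmetric matrix. *Linear Algebra Appl.* **29**, 131-138.

Feizi, S., Makhdoumi, A., Duffy, K., Kellis, M. and Médard, M. (2017). Network maximal correlation. *IEEE Trans. Network Sci. Eng.* **4**, 229-247.

Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* **44**, 289-292.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* **10**, 2295-2328.

Mahler, K. (1962). On some inequalities for polynomials in several variables. *J. London Math. Soc.* **37**, 341-344.

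McNeil, A., Nešlehová, J. and Smith, A. (2025). Measures and models of non-monotonic dependence. arXiv:2512.10828.

Mitra, R. and Zhang, C. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* **17**, 433-482.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. **1206**, 167-241. Springer, Berlin.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Urschel, J., Brunel, V.-E., Moitra, A. and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. *Proc. Mach. Learn. Res.* **70**, 3511-3520.

Xue, L. and Zou, H. (2014). Rank-based tapering estimation of bandable correlation matrices. *Statist. Sinica* **24**, 83-100.

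Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768-774.
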